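# Delay selection of synchronous states in generic inertial oscillator networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A meshed network of inertial oscillators can support many stable synchronous states, each with its own windows of delay stability. We ask which combinations of these states can be stable at the same delay. For the decentral smart grid control model on any connected graph, with almost any line capacities and power injections, the answer is all of them. Every subset of the states that are stable without delay is the exact set of stable synchronous states for a suitable common delay and gain. If the gain is fixed and exceeds the damping, the delay alone suffices once capacities and injections are scaled up enough. We also determine the limiting proportion of delays that select each subset. The proof rests on a nonresonance theorem: generically, the normal frequencies of all coexisting stable states are jointly linearly independent over the rationals. The results concern local stability and give no upper bound on the delay or scale required.

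---

*Introduction.* Power can circulate around the loops of a grid. One pattern of generation and demand may therefore be served by several stable synchronous states [1, 2], of which an operator usually wants only one.

Börner et al. [3] extended the master stability formalism [4] to phase-synchronized inertial oscillators with a processing delay. Their delay master stability function (dMSF) is evaluated on the spectrum of an effective Laplacian, which depends on the synchronous state. For a delay in the frequency, stability is lost and regained in successive windows, as is also known for a single machine and for small motifs [5–7]. Coexisting states thus have different windows. These studies, and a recent extension to heterogeneous delay-coupled networks [8], examine one state at a time.

Selection among coexisting states has been studied mainly in networks with special structure. A coupling phase switches between in-phase, cluster and splay states [9], and individually tuned delays create patterns on a lattice [10]. On rings, phase lag and heterogeneity can isolate one winding number [11]. Closest to our aim, Khosravi Farsani [12] designs the weights of a circulant network so that one mirror pair of twisted states is stable and the other uniform twisted states are unstable.

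Here we ask how the windows of different states overlap. We show that, for generic capacities and injections on an arbitrary connected graph, they overlap asymptotically like independent random events. Two numbers shared by all nodes, a delay and a gain, can then select any set of initially stable states without moving any of them. We know of no earlier result that selects arbitrary subsets on arbitrary graphs.

*Main application.* Let $G$ be a connected simple graph with $N\ge2$ nodes and edge set $E$. The decentral smart grid control (DSGC) model [3, 7] is

$$\ddot\varphi_i=P_i-\alpha\dot\varphi_i-\gamma\dot\varphi_i(t-\tau)+\sum_jK_{ij}\sin(\varphi_j-\varphi_i).\tag{1}$$

It has damping $\alpha>0$, gain $\gamma>0$, capacities $K\in\mathbb R_{>0}^E$, and injections with $\sum_iP_i=0$. "Almost every $(K,P)$" refers to Lebesgue measure on this parameter space.

A *synchronous state* is a fixed point of Eq. (1), taken modulo $2\pi$ and modulo a common phase shift. Its effective Laplacian $\mathcal L$ has edge weights $K_{ij}\cos(\varphi_i-\varphi_j)$. We call it an *operating state* if $\mathcal L$ is positive definite on $\mathbf 1^\perp$. These are the states that are linearly stable at $\tau=0$. We place no bound on their phase differences.

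For almost every $(K,P)$ there are finitely many operating states, which we label $1,\dots,M$. A delay *selects* $S\subseteq\{1,\dots,M\}$ if the states in $S$ are linearly stable, up to the phase shift, and every other synchronous state has a characteristic root with positive real part.

For $\gamma>\alpha$ put

$$\rho=\sqrt{\gamma^2-\alpha^2},\qquad \tau_0=\frac{\arccos(-\alpha/\gamma)}{\rho},\qquad h(\gamma,\tau)=\arccos\frac\alpha\gamma+\frac{\rho\tau}2,$$

and define

$$p(h)=\Big(1-\frac h\pi\Big)^{N-1},\qquad q_S(h)=p(h)^{|S|}\big(1-p(h)\big)^{M-|S|}.\tag{2}$$

**Theorem 1 (selection).** *For every connected graph and almost every $(K,P)$, the following hold for each $S\subseteq\{1,\dots,M\}$.*

*(a) Fixed grid, tuned gain. Fix $\alpha>0$ and $h_0\in(0,\pi/2]$. For each $\tau>0$ use the unique gain $\gamma>\alpha$ with $h(\gamma,\tau)=h_0$. Then the fraction of delays in $[0,\bar\tau]$ that select $S$ tends to $q_S(h_0)>0$ as $\bar\tau\to\infty$.*

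*(b) Fixed gain, stiff grid. Fix $\gamma>\alpha>0$ and an interval $I\subset(0,\tau_0)$ of positive length. Replace $(K,P)$ by $(\kappa K,\kappa P)$, which leaves the synchronous states unchanged. As $\kappa\to\infty$, the measure of the delays in $I$ that select $S$ tends to $\int_Iq_S(h(\gamma,\tau))\,d\tau>0$.*

*Derivation.* In the eigenbasis of $\mathcal L$, the linearization of Eq. (1) splits into modes [3] with characteristic equations

$$z^2+\alpha z+\gamma ze^{-z\tau}+\lambda=0.\tag{3}$$

If $\lambda<0$, there is a positive real root at every delay. The mode $\lambda=0$ along $\mathbf 1$ is stable for $\tau<\tau_0$, apart from the phase shift [7].

For $\lambda>0$ and $\tau<\tau_0$, the switching delays of Cooke and Grossman [5] can be rearranged into the dMSF

$$\sigma(\lambda,\tau)=h(\gamma,\tau)-\operatorname{dist}\Big(\tau\sqrt{\lambda+\rho^2/4},\ \pi+2\pi\mathbb Z\Big).\tag{4}$$

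The mode is stable if $\sigma<0$ and unstable if $\sigma>0$; see Sec. I of the Supplemental Information (SI). Each mode therefore carries an angle that rotates with $\tau$ and must avoid an arc of half-width $h$ around $\pi$. The joint behaviour of these angles is governed by the following theorem.

**Theorem 2 (joint nonresonance).** *Let $\lambda_{s,2},\dots,\lambda_{s,N}$ be the positive eigenvalues of the effective Laplacian of operating state $s$. For every connected graph and almost every $(K,P)$, the $M(N-1)$ frequencies*

$$\omega_{s,k}=\sqrt{\lambda_{s,k}},\qquad 1\le s\le M,\quad 2\le k\le N,$$

*are linearly independent over $\mathbb Q$.*

The frequencies cannot in general be varied one by one. There may be exponentially many, while the grid has only $|E|+N-1$ parameters. Instead, we suppose that a relation holds on an open set of parameters and increase the load until one state disappears in a fold. Within a 2-connected part of the graph, generically only one state folds. Its contribution to the relation becomes singular, while the other contributions remain analytic and cannot cancel it. The full proof is in Secs. II–V of the SI.

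For a single weighted Laplacian, generic simplicity of the spectrum is known [13]. Global analytic deformation was used by Privat and Sigalotti [14] to prove generic nonresonance of a single Dirichlet spectrum. The new difficulty here is that many operators are tied together implicitly by the power flow equations.

*Phase delay.* The droop-controlled inverter model of Ref. [3] has the same power flow equations but behaves differently. There an operating state is stable exactly when its largest Laplacian eigenvalue lies below a threshold common to all states. The possible stable sets are therefore nested, and at most $M+1$ of the $2^M$ subsets occur.

At $P=0$ the in-phase state has the largest effective weights, and hence the largest top eigenvalue. A phase delay that leaves it stable also leaves every operating state with a loop flow stable.

*Frequency delay.* We now deduce Theorem 1 from Theorem 2. By Sard's theorem we may assume that all synchronous states are nondegenerate. Those that are not operating states then have a negative eigenvalue and are always unstable.

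On the torus of angles $(x_{s,k})$, say that state $s$ *survives* if its $N-1$ angles all lie at distance greater than $h$ from $\pi$. Under the uniform measure the states survive independently, each with probability $p(h)$. The event that exactly the states in $S$ survive has measure $q_S(h)$, and its boundary has measure zero.

For (a), write $\varepsilon=\arccos(\alpha/\gamma)>0$. Then $\rho\tau=2h_0-2\varepsilon<\pi-\varepsilon$, which is the condition $\tau<\tau_0$. Since $\rho<\pi/\tau$, the angles in Eq. (4) equal $\tau\omega_{s,k}+O(1/\tau)$. By Theorem 2 and the Kronecker–Weyl theorem they equidistribute on the torus. This proves (a).

For (b), the angles equal $\sqrt\kappa\,\tau\omega_{s,k}+O(\kappa^{-1/2})$, uniformly on $I$. Theorem 2 gives $n\cdot\omega\ne0$ for each nonzero integer vector $n$. By the Riemann–Lebesgue lemma,

$$\int_I\psi(\tau)\,e^{i\sqrt\kappa\,\tau\,n\cdot\omega}\,d\tau\longrightarrow0$$

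for every bounded continuous $\psi$. The joint distribution of $\tau$ and the angles thus converges to the product of Lebesgue measure on $I$ and the uniform measure on the torus. Integrating Eq. (2) proves (b). ∎

If $2\le M\le2^{N-1}$, we may choose $h_0$ in (a) so that $p(h_0)=1/M$. Each operating state is then the only stable synchronous state for a proportion

$$\frac1M\Big(1-\frac1M\Big)^{M-1}>\frac1{eM}$$

of all delays. These $M$ sets of delays are disjoint, so no rule for choosing the gain can give every state more than $1/M$.

*Networks.* In a small network, selection already occurs at ordinary parameter values. A ring of five nodes with equal capacities and $P=0$ has three operating states: the in-phase state and two loop flows with phase differences $\pm2\pi/5$. We use the values of Ref. [3], namely $K=8\,\mathrm s^{-2}$, $\alpha=0.1\,\mathrm s^{-1}$ and $\gamma=0.25\,\mathrm s^{-1}$.

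The distinct positive eigenvalues of the in-phase state are $4(5\pm\sqrt5)\,\mathrm s^{-2}$. Those of the loop flows are smaller by the factor $\cos(2\pi/5)$. Equation (4) gives:

| $\tau$ (s) | $\max_k\sigma$, in-phase | $\max_k\sigma$, loop flows | Stable states |
|---|---|---|---|
| 0.2 | −0.88 | −1.36 | all three |
| 0.5 | +0.77 | −0.43 | loop flows only |
| 0.8 | +0.77 | +0.50 | none |
| 1.4 | −0.20 | +0.77 | in-phase only |

The two loop flows have the same Laplacian and cannot be separated, so the words "almost every" cannot be dropped. Almost every small perturbation of $(K,P)$ removes this obstruction. Joining $J$ pentagons in a chain at cut vertices and perturbing gives networks with $4J+1$ nodes and $3^J$ operating states, all of whose subsets can be selected.

A sufficiently large gain is also needed, since for $\gamma<\alpha$ every operating state is stable at every delay [5, 6]. Finally, realizing all subsets has a cost. At fixed gain, a mode switches stability $O(1+\tau\sqrt\lambda)$ times up to a delay $\tau<\tau_0$. Visiting all subsets by that delay therefore requires $MN(1+\tau\max_{s,k}\omega_{s,k})$ to be at least of order $2^M$.

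*Conclusion.* For generic capacities and injections on any connected graph, a frequency delay with a suitable gain can retain any subset of the operating states and destabilize the rest. A phase delay can only remove them in a fixed order. The later stability windows thus offer a way to control multistability.

Our statements are local, and the selected states may coexist with oscillatory attractors [6]. It remains open to bound the first selecting delay from above, and to obtain Theorem 2 when only $K$ or only $P$ is generic.

### References

1. A. J. Korsak, IEEE Trans. Power Appar. Syst. **PAS-91**, 1093 (1972).
2. R. Delabays, T. Coletta, and P. Jacquod, *Multistability of phase-locking in equal-frequency Kuramoto models on planar graphs*, arXiv:1609.02359.
3. R. Börner, P. Schultz, B. Ünzelmann, D. Wang, F. Hellmann, and J. Kurths, Phys. Rev. Research **2**, 023409 (2020), arXiv:1911.09730.
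4. L. M. Pecora and T. L. Carroll, Phys. Rev. Lett. **80**, 2109 (1998).
5. K. L. Cooke and Z. Grossman, J. Math. Anal. Appl. **86**, 592 (1982).
6. T. H. Scholl, L. Gröll, and V. Hagenmeyer, *Time delay in the swing equation: A variety of bifurcations*, arXiv:1908.07996.
7. B. Schäfer, C. Grabow, S. Auer, J. Kurths, D. Witthaut, and M. Timme, *Taming instabilities in power grid networks by decentralized control*, arXiv:1508.02217.
8. A. E. D. Barioni, A. N. Montanari, and A. E. Motter, arXiv:2608.10076.
9. C.-U. Choe, T. Dahms, P. Hövel, and E. Schöll, Phys. Rev. E **81**, 025205 (2010).
10. M. Kantner, E. Schöll, and S. Yanchuk, Sci. Rep. **5**, 8522 (2015).
11. *Multistability and control in ring networks of phase oscillators with frequency heterogeneity and phase lag*, arXiv:2502.10681.
12. M. Khosravi Farsani, *Selective synthesis of twisted states in circulant oscillator networks*, arXiv:2612.20323.
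13. C. Poignard, T. Pereira, and J. P. Pade, SIAM J. Appl. Math. **78**, 372 (2018).
14. Y. Privat and M. Sigalotti, ESAIM Control Optim. Calc. Var. **16**, 794 (2010).
15. T. Kato, *Perturbation Theory for Linear Operators* (Springer, 1966), Ch. II, §6.
16. J. V. Pereira and L. Pirio, *An Invitation to Web Geometry* (Springer, 2015).
17. A. S. Besicovitch, J. London Math. Soc. **15**, 3 (1940).

---

# SUPPLEMENTAL INFORMATION (SI)

Orient the edges, let $b_e$ be the incidence vector of edge $e$, and put $\delta_e=b_e^\top\varphi$. Synchronous states solve $F_K(\varphi)=P$ and have effective Laplacian $L(w)$, where

$$F_K(\varphi)=\sum_eK_e\sin\delta_e\;b_e,\qquad L(w)=\sum_ew_eb_eb_e^\top,\qquad w_e=K_e\cos\delta_e .$$

We call a real weight vector $w$ *definite* if $L(w)$ is positive definite on $\mathbf 1^\perp$. Let $T(w)$ be the sum, over spanning trees, of the products of their weights. By the matrix-tree theorem, a state is degenerate exactly when $T(w)=0$. We write $\partial_e=\partial/\partial w_e$.

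## I. Stability of a single mode

Let $\gamma>\alpha>0$ and $\lambda>0$. Put $\theta=\arccos(-\alpha/\gamma)$ and $\nu=\sqrt{\lambda+\rho^2/4}$. We use the following result of Ref. [5], in the form of Lemma II.1 and Eq. (24) of Ref. [6]. Equation (3) is stable at $\tau=0$. As $\tau$ increases, it has imaginary roots only at

$$\tau_m^+=\frac{\theta+2\pi m}{\nu+\rho/2},\qquad \tau_m^-=\frac{2\pi-\theta+2\pi m}{\nu-\rho/2},\qquad m=0,1,\dots$$

A simple pair enters the right half-plane at each $\tau_m^+$, and one leaves at each $\tau_m^-$.

Since $\tau_m^+<\tau_m^-$, the number of unstable pairs away from these delays is the number of intervals $(\tau_m^+,\tau_m^-)$ containing $\tau$. Membership in the $m$-th interval is equivalent to

$$|\nu\tau-(2m+1)\pi|<\pi-\theta+\rho\tau/2=h.$$

For $\tau<\tau_0$ we have $h<\pi$, and the criterion (4) follows.

## II. Folds of a 2-connected network

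In this section the graph $B$ is 2-connected and has at least three nodes. In particular, any two of its edges lie on a common cycle.

### A. The degenerate set

**Lemma 1.** *The polynomial $T$ is irreducible over $\mathbb C$. It divides none of $w_e$, $\partial_eT$ and $Q=\sum_ew_e(\partial_eT)^2$.*

*Proof.* Irreducibility is classical, and we recall the argument. The polynomial $T$ is homogeneous, involves every variable, and is affine in each. A nontrivial factorization would therefore split the edges into two nonempty classes such that all spanning trees contain equally many edges of the first class. Choose a cycle containing edges $e$ and $f$ from different classes, and extend the cycle minus $e$ to a spanning tree. Exchanging $f$ for $e$ gives a contradiction.

The nonzero polynomials $w_e$ and $\partial_eT$ have smaller degree than $T$.

For $Q$, extend a cycle of length $\ell\ge3$ to a connected spanning subgraph with no other cycle. Give one cycle edge the weight $-1/(\ell-1)$, the other edges of the subgraph weight $1$, and all remaining edges weight $0$. Then $T=0$, and the derivative of $T$ in the negative weight is $1$. So the kernel of $L(w)$ modulo $\mathbf 1$ is spanned by a single vector $v$.

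This vector rises by $1$ along each positive cycle edge, falls by $\ell-1$ along the negative edge, and is constant along the other edges of the subgraph. Differentiating the determinant gives $\partial_eT=c\,(b_e^\top v)^2$ with $c\ne0$. Hence $Q=c^2[(\ell-1)-(\ell-1)^3]\ne0$. ∎

The spaces of pairs $(K,\varphi)$ and $(K,P)$ have the same dimension $d$. They are related by the map $\mathcal F(K,\varphi)=(K,F_K(\varphi))$. Let $H$ be the set of real zeros of $T$ at which all the other polynomials in Lemma 1 are nonzero, and let

$$R=\{(K,\varphi):w\in H\}.$$

Near $R$ no cosine vanishes, so $(w,\varphi)$ are coordinates. In these coordinates $R$ is an open subset of the product of $H$ with the phase torus. Thus we can vary $\varphi$ while holding $w$ fixed.

The degenerate points outside $R$ form a set of dimension at most $d-2$. Where all cosines are nonzero, this follows from Lemma 1. On a hypersurface $\delta_e=\pm\pi/2$, the function $T(w)$ reduces to the tree polynomial of the connected graph $B-e$, and so does not vanish identically.

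Fix an edge $e_0$ and write $b=b_{e_0}$. A *load line* is a set $\{(K,P+\mu b):\mu\in\mathbb R\}$. The space of load lines has dimension $d-1$, as does $R$. Smooth maps between manifolds of equal dimension preserve null sets. Consequently, almost every load line avoids the image under $\mathcal F$ of any given null subset of $R$. Almost every load line also avoids any given countable union of submanifolds of dimension at most $d-2$.

### B. Fold curves

When $\partial_{e_0}T\ne0$, the Laplacian of the graph with $e_0$ contracted is nondegenerate. There is then a unique $v$ modulo $\mathbf 1$ with $b^\top v=1$ and $L(w)v\in\mathbb Rb$. Put $v_e=b_e^\top v$. The Schur complement formula and differentiation give

$$L(w)v=\Gamma b,\qquad \Gamma=v^\top L(w)v=\frac T{\partial_{e_0}T},\qquad \partial_e\Gamma=v_e^2 .\tag{S.1}$$

Here $\Gamma$ is the effective conductance across $e_0$. On $H$ we have $v_e^2=\partial_eT/\partial_{e_0}T$. Therefore every $v_e$ is nonzero there, and so is $\sum_ew_ev_e^4$.

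Let $(K,\varphi)\in R$. By the implicit function theorem, the nearby states over its load line form an analytic curve $\varphi+u(t)$, with $b^\top u(t)=t$ and load increment $\mu(t)$. With $u_e=b_e^\top u$, the curve and its weights satisfy

$$\sum_ew_e\big[\sin u_e+\tan\delta_e\,(\cos u_e-1)\big]b_e=\mu b,\qquad w_e(t)=w_e\big[\cos u_e-\tan\delta_e\sin u_e\big].\tag{S.2}$$

Differentiating gives $u'(0)=v$ and

$$\mu'(t)=\Gamma(w(t)),\qquad \mu(t)=a_2t^2+a_3t^3+O(t^4),\qquad 2a_2=-\sum_ew_ev_e^3\tan\delta_e.\tag{S.3}$$

For fixed $w\in H$, Eq. (S.2) makes sense for every $\varphi$ with nonzero cosines, whatever the signs of the corresponding $K_e$. We need three facts about its dependence on $\varphi$.

1. The Taylor coefficients of $w(t)$ and $\mu(t)$ are polynomials in the $\tan\delta_e$. If such a polynomial is nonzero at one $\varphi$, it is nonzero at almost every $\varphi$.
2. The functions $\tan\delta_e$ are linearly independent, because each has poles where the others are finite. In particular, $a_2\ne0$ almost everywhere on $R$.
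3. At $\varphi=0$ we have $w_e(t)=w_e(1-v_e^2t^2/2+O(t^3))$. Hence $a_2=0$ and $a_3=-\frac16\sum_ew_ev_e^4\ne0$ there.

### C. One fold at a time

**Lemma 2.** *For almost every load line, every degenerate state over the line lies in $R$ and has $a_2\ne0$. Moreover, no point of the line carries two distinct degenerate states with positive semidefinite Laplacians.*

*Proof.* Let $R'\subset R$ consist of the points where $a_2\neq0$ and

$$2\sum_{e\in Y}\pm\delta_e\notin\pi\mathbb Z\tag{S.4}$$

for every nonempty forest $Y$ and every choice of signs. Phase differences on a forest vary independently, so $R'$ is open and has full measure in $R$. Over almost every load line, all degenerate states thus lie in $R'$.

On $R'$, the kernel of $d\mathcal F$ is spanned by $(0,v)$. This vector is transverse to $R$ because $a_2\ne0$. Hence $\mathcal F$ immerses $R'$ as a hypersurface, with tangent hyperplane

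$$v^\top dP=\sum_ev_e\sin\delta_e\,dK_e .$$

Cover $R'$ by countably many patches on which $\mathcal F$ is an embedding. Transverse intersections of their images have dimension $d-2$, and almost every load line avoids them.

Suppose now that two degenerate states $\varphi,\tilde\varphi$ with positive semidefinite Laplacians lie over one point of such a line. Their tangent hyperplanes coincide, so $v=\tilde v$ modulo $\mathbf 1$. Since $v_e\ne0$, we get $\sin\delta_e=\sin\tilde\delta_e$ on every edge. Thus each edge has either $\tilde\delta_e\equiv\delta_e$ or $\tilde\delta_e\equiv\pi-\delta_e$ modulo $2\pi$.

If both types occur, choose a cycle containing both. The signed phase differences of either state sum to a multiple of $2\pi$ around this cycle. Subtracting the two sums contradicts Eq. (S.4), with $Y$ the set of cycle edges of the second type.

If all edges are of the second type, then $L(\tilde w)=-L(w)\ne0$, and the two matrices cannot both be positive semidefinite. All edges are therefore of the first type, and the states coincide. ∎

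### D. Functions of the weights detect the fold

**Lemma 3.** *Let $A(X;w)\in\mathbb C[X,w]$ be irreducible, monic in $X$, and not of the form $X-c$ with $c$ constant. At almost every point of $R$, there is no function $\Psi$, analytic near $0$, such that*

$$A\big(\Psi(\mu(t));w(t)\big)=0$$

*for all $t$ in a one-sided neighbourhood of $0$.*

*Proof.* Put $w'=(w_e)_{e\ne e_0}$. Since $\partial_{e_0}\Gamma=1$, the pair $(\Gamma,w')$ is a system of complex coordinates near $H$.

Because $T$ is irreducible, almost every point of $H$ has a neighbourhood in which the discriminant of $A$ vanishes at most on $\{\Gamma=0\}$. In a small polydisc around such a point, the roots of $A$ are bounded branches of a finite covering of $\{\Gamma\ne0\}$. They therefore have convergent Puiseux expansions

$$f=\sum_{j\ge0}f_j(w')\,\Gamma^{j/\ell}$$

with holomorphic coefficients. No branch is constant, by the hypotheses on $A$.

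We may assume $a_2\ne0$. Then $\Gamma(w(t))=2a_2t+O(t^2)$ is nonzero for small $t\ne0$, so $\Psi(\mu(t))$ would agree with a single branch $f(w(t))$. Countably many polydiscs suffice, each with finitely many branches. It is thus enough to exclude each branch almost everywhere. There are three cases.

*Case 1: a fractional power occurs.* Take the least $j$ with $\ell\nmid j$ and $f_j\not\equiv0$. Wherever $f_j(w')\ne0$, the expansion of $f(w(t))$ contains a nonzero multiple of $|t|^{j/\ell}$. But $\Psi(\mu(t))$ is analytic in $t$.

*Case 2: $f$ is holomorphic and is not constant on $\{\Gamma=0\}$.* Then $\nabla f\neq0$ at almost every point of $H$ in the polydisc. By fact 2,

$$\frac d{dt}f(w(t))\Big|_{t=0}=-\sum_e(\partial_ef)\,w_ev_e\tan\delta_e$$

is nonzero for almost every $\varphi$. But $\Psi(\mu(t))$ has zero derivative at $t=0$.

*Case 3: $f$ is holomorphic and equals a constant $c$ on $\{\Gamma=0\}$.* Write $f=c+\Gamma^mg$, where $m\ge1$ and $g$ does not vanish identically on $\{\Gamma=0\}$. Let $g(w(t))=g_0+g_1t+O(t^2)$. For almost every $w$ we have $g_0\ne0$, and Eq. (S.3) gives

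$$f(w(t))-c=g_0(2a_2t)^m\Big[1+\Big(\frac{3m\,a_3}{2a_2}+\frac{g_1}{g_0}\Big)t+O(t^2)\Big].$$

If this equals $\Psi(\mu(t))-c$, then $m$ is even and $\Psi-c$ vanishes to order $m/2$. In that case

$$\Psi(\mu(t))-c=\text{const}\cdot t^m\Big[1+\frac{m\,a_3}{2a_2}\,t+O(t^2)\Big].$$

Comparing the two expansions yields

$$m\,a_3g_0+a_2g_1=0.$$

For fixed $w$, the left side is a polynomial in the $\tan\delta_e$. It is nonzero at $\varphi=0$ by fact 3, and hence at almost every $\varphi$ by fact 1.

In each case Fubini's theorem shows that the exceptional subset of $R$ is null. ∎

## III. Separation of coexisting states

We return to a general connected graph $G$. Its blocks are its bridges and its maximal 2-connected subgraphs with at least three nodes. We call the latter *cyclic* blocks.

The blocks meet in a tree-like pattern. Hence a phase vector modulo a common shift is equivalent to an independent choice, on each block, of a phase vector modulo a shift. Likewise, $P$ is uniquely a sum of balanced injections supported on the blocks. The power flow equations and the quadratic form $L(w)$ split accordingly. An operating state of $G$ is therefore a tuple of operating states of its blocks, and the blocks have independent parameters. The eigenvalues of $L(w)$ do not split in this way.

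Fix a cyclic block $B$, and let $w$ denote its weights. A *spectral sum* is an analytic function, on a connected open set of definite $w$, of the form

$$f(w)=\sum_jc_j\sqrt{\lambda_j(w)}.$$

The sum is finite and the $c_j$ are real. Each $\lambda_j(w)$ is a simple positive eigenvalue of the Laplacian of $G$ with weights $w$ on $B$ and fixed definite weights on the other blocks. These fixed weights may depend on $j$.

Each square root satisfies a monic polynomial equation over $\mathbb C[w]$, and hence so does $f$. By Gauss's lemma, the minimal polynomial of a nonconstant spectral sum satisfies the hypotheses of Lemma 3.

Identities of the kind below resemble the abelian relations of web geometry, where examining singularities is a familiar method [16].

**Lemma 4.** *Let distinct operating states $1,\dots,r$ of $B$ depend analytically on its parameters $\xi=(K,P)$ in an open ball $U$, and let $w^a(\xi)$ be their weights. Let $f_a$ be a spectral sum whose domain contains $w^a(U)$. If $\sum_af_a(w^a(\xi))$ is constant on $U$, then every $f_a$ is constant.*

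*Proof.* Discard the states with constant $f_a$, and suppose that some remain. The remaining sum equals a constant $C$. Choose a load line through $U$ that satisfies Lemma 2 and avoids the images of the exceptional sets of Lemma 3 for the minimal polynomials $A_a$ of the $f_a$.

Start in $U$ at $\mu=0$. Continue the remaining states over the maximal interval $[0,\mu_*)$ on which all of them are operating states. We have $\mu_*<\infty$ because $F_K$ is bounded. The states remain distinct by local uniqueness.

As $\mu\uparrow\mu_*$, the accumulation points of each state form a nonempty connected subset of the phase torus. Each such point is either a nondegenerate state or a fold with $a_2\ne0$, and is therefore isolated among the states at $\mu_*$. So every state has a limit, and the limiting Laplacians are positive semidefinite.

By maximality, some limit is degenerate. By Lemma 2, all degenerate limits coincide. Near this fold there are just two states for each $\mu<\mu_*$ close to $\mu_*$, and by Eq. (S.3) they have opposite signs of $\Gamma$. An operating state has $\Gamma>0$ by Eq. (S.1). Hence exactly one of our states, say $a=1$, has a degenerate limit.

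The other states continue analytically past $\mu_*$ as operating states. Rellich's theorem [15] states that the eigenvalues of a real symmetric matrix depending analytically on one real parameter can be labelled analytically, even through crossings. The eigenvalues in $f_a$ with $a\ne1$ thus continue analytically along the line, and they stay positive. It follows that

$$\Psi(\mu)=C-\sum_{a\ne1}f_a(w^a(\mu))$$

extends analytically to a neighbourhood of $[0,\mu_*]$.

Near $\mu=0$ we have $\Psi=f_1(w^1)$, so $A_1(\Psi(\mu);w^1(\mu))=0$. By the identity theorem this equation holds on all of $[0,\mu_*)$. That contradicts Lemma 3 at the fold of state $1$. ∎

## IV. Frequencies of a single Laplacian

Here all the weights of $G$ are free variables. Put $\chi(\lambda;w)=\det(\lambda-L(w))/\lambda$. For definite $w$, let $\omega_2(w)\le\dots\le\omega_N(w)$ be the square roots of its roots.

**Lemma 5.** *The polynomial $\chi$ is irreducible over $\mathbb C$. In particular, its discriminant in $\lambda$ is not identically zero.*

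*Proof.* The case $N=2$ is trivial. For $N\ge3$, suppose that $\chi$ has two nonconstant factors. They are homogeneous and may be taken monic in $\lambda$. Each involves some weight, because $\chi(0;w)=\pm NT(w)\not\equiv0$. Every weight occurs in exactly one factor, because it occurs in $\chi$ with degree one.

Since $G$ is connected, some adjacent edges $e,f$ belong to different factors. Setting all other weights to zero gives

$$\lambda^2-2(w_e+w_f)\lambda+3w_ew_f=(\lambda-cw_e)(\lambda-c'w_f).$$

This requires both $c=c'=2$ and $cc'=3$, which is impossible. ∎

The next proof separates square roots by changing their signs one at a time, a standard device for proving independence of radicals (compare Ref. [17]).

**Lemma 6.** *Let $e_1,\dots,e_J$ be edges no two of which share a node, and put $D=\partial_{e_1}\cdots\partial_{e_J}$, with $D$ the identity if $J=0$. If $\sum_kc_kD\omega_k$ vanishes near a definite weight vector with simple spectrum, then all $c_k$ are zero.*

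*Proof.* Continue the identity in the complement of the zeros of $T\cdot\operatorname{disc}\chi$ in $\mathbb C^E$. This set is connected. By Lemma 5, continuation acts transitively on the roots of $\chi$.

We first find a loop that reverses just one square root. Give a spanning tree the weights $\epsilon,\epsilon^2,\dots,\epsilon^{N-2},x$, and give the other edges weight zero. The $j$-th elementary symmetric function of the roots is a sum, with positive coefficients, of the weight products of forests with $j$ edges. At $x=0$ it therefore has exact order $\epsilon^{1+\dots+j}$ for $j\le N-2$. By the Newton polygon, the nonzero roots have the distinct orders $\epsilon,\dots,\epsilon^{N-2}$.

For a fixed small $\epsilon>0$, all roots are thus simple at $x=0$. The one that vanishes there equals $cx+O(x^2)$ with $c\ne0$. A small loop of $x$ around $0$ reverses its square root and fixes the others.

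By transitivity, for each $k$ there is a loop based at the original weight vector that reverses $\omega_k$ alone. Subtracting the continued identity from the original one gives $c_kD\omega_k=0$. If some $c_k$ is nonzero, transitivity then gives $D\omega=0$ for every branch $\omega$. For $J=0$ this is absurd, so let $J\ge1$.

Choose a spanning tree containing $e_1,\dots,e_J$. Give it arbitrary positive weights, and give the other edges weight zero. A tree is bipartite, so $L(w)$ is similar to an irreducible nonnegative matrix. Its largest eigenvalue is simple by the Perron–Frobenius theorem. Hence $\omega_N$ is analytic near all these weight vectors and satisfies $D\omega_N=0$ there.

Integrating shows that the alternating sum of $\omega_N$ over the corners of any box of positive values of $(w_{e_1},\dots,w_{e_J})$ is zero. By continuity, this remains true for the box $[0,1]^J$ with all other weights zero. Because the edges share no node, $\omega_N=\sqrt2$ at every corner except the origin, where it is $0$. The alternating sum is therefore $\pm\sqrt2$, a contradiction. ∎

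## V. Proof of Theorem 2

Consider the parameters $(K,P)$ of $G$ at which every synchronous state is nondegenerate and has simple spectrum. Their complement is the image of the closed set $\{T\cdot\operatorname{disc}\chi=0\}$ under $(K,\varphi)\mapsto(K,F_K(\varphi))$. That set is null by Lemma 5, and the map is smooth and proper between spaces of equal dimension. The parameters under consideration thus form an open set of full measure.

Cover this set by countably many products of balls, one ball for each block, on which the finitely many operating states and their frequencies are analytic. On each product, a given integer relation

$$\sum_{s,k}c_{s,k}\,\omega_{s,k}=0\tag{S.5}$$

holds either identically or only on a null set. There are countably many integer vectors $c$. It therefore suffices to show that if Eq. (S.5) holds identically, then $c=0$. We may assume $M\ge1$.

Let $B_1,\dots,B_J$ be the cyclic blocks, with parameters $\xi_1,\dots,\xi_J$. A bridge carrying power $P_e$ has a unique operating state, with weight $\sqrt{K_e^2-P_e^2}$. The vector $w_0$ of bridge weights is thus common to all operating states, and it ranges over an open set independently of the $\xi_j$.

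Label the operating states by tuples $s=(s_1,\dots,s_J)$ and put $\Phi_s(w)=\sum_kc_{s,k}\omega_k(w)$. Equation (S.5) becomes

$$\sum_s\Phi_s\big(w_0,w_1^{s_1}(\xi_1),\dots,w_J^{s_J}(\xi_J)\big)=0.\tag{S.6}$$

After shrinking the parameter balls, choose open balls $V_j^a$ containing the ranges of the $w_j^a$. We take them so small that the weights are definite and have simple spectrum on every product $\{w_0\}\times\prod_jV_j^{s_j}$. For two arbitrary points of $V_j^{s_j}$, let $\Delta_j$ denote the difference between evaluating the weights of $B_j$ at one point and at the other.

We claim that for $j=0,\dots,J$, and for all fixed $s_1,\dots,s_j$,

$$\sum_{s_{j+1},\dots,s_J}\Delta_1\cdots\Delta_j\,\Phi_s\big(w_0,\,\cdot\,,\dots,\,\cdot\,,w_{j+1}^{s_{j+1}}(\xi_{j+1}),\dots,w_J^{s_J}(\xi_J)\big)=0.$$

For $j=0$ this is Eq. (S.6). To pass from $j$ to $j+1$, freeze everything except $\xi_{j+1}$ and group the terms by $s_{j+1}$. Each group is a spectral sum in the weights of $B_{j+1}$. By Lemma 4 each group is constant, so $\Delta_{j+1}$ annihilates it. This proves the claim.

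For $j=J$ we obtain $\Delta_1\cdots\Delta_J\Phi_s=0$ for each $s$ separately. Consequently

$$\partial_{e_1}\cdots\partial_{e_J}\Phi_s=0$$

on an open set of weights, for any choice of edges $e_j\in B_j$.

These edges can be chosen so that no two share a node. Root $G$ at any node, and delete from each $B_j$ its unique node closest to the root. The remainders are pairwise disjoint. Each is connected and has at least two nodes, so it contains an edge $e_j$.

Lemma 6 now gives $c_{s,k}=0$ for all $s$ and $k$. ∎
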